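# A Runge phenomenon for the Bayesian inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a Robin coefficient on a flat, hidden part of the boundary of a smooth or rectangular planar domain. The data are $N$ noisy values of the potential generated by one non-negative current. Rasmussen, Seizilles, Girolami and Kazlauskaite placed a rescaled periodic squared exponential prior on the log-coefficient, and proved an algebraic rate for the posterior mean when the truth lies in the reproducing kernel Hilbert space. We show that, for this prior, not even consistency extends to all analytic truths. For explicit real-analytic periodic truths, arbitrarily close to a constant, the posterior and its mean escape to infinity in $L^1$ at least as fast as $\exp(c\sqrt{\log N})$. The same happens along a subsequence for every continuous truth that has no holomorphic extension to a certain fixed disc. Away from the ends of the hidden boundary, consistency returns for periodic truths that are holomorphic in a sufficiently wide strip. An analytic truth is recovered at an algebraic rate exactly when it has a periodic extension whose Fourier coefficients have Gaussian decay.

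## 1. Introduction

A Gaussian prior that is smoother than the truth is usually expected to cost speed of convergence, but not consistency. This is how the squared exponential prior behaves for Sobolev truths in regression [19]. For the backward heat equation, where the prior and the forward map are diagonal in the same basis, such priors even attain optimal rates [12]. In this paper we show that the expectation fails for the inverse Robin problem, and that it fails for analytic truths.

The inverse Robin problem asks for the coefficient $\beta$ in a boundary condition $\partial_\nu u+\beta u=0$ on an inaccessible arc, given Cauchy data of the harmonic function $u$ elsewhere. It is logarithmically stable under finite smoothness [3] and Hölder stable for uniformly analytic coefficients [10]. For recent work on finite-dimensional models, see [5].

Rasmussen, Seizilles, Girolami and Kazlauskaite [16] write $\beta=m_\beta+e^\theta$ and turn the first two estimates into rates for the posterior mean of $\theta$. With a Matérn prior their rate is logarithmic. With a rescaled periodic squared exponential prior it is algebraic, provided the truth $\theta_0$ belongs to the reproducing kernel Hilbert space $\mathcal A_r$, which consists of entire functions. Hölder stability holds for all analytic coefficients, and their conclusions propose extending the theorem to a larger analytic class.

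We determine how far the algebraic rate extends for their prior, and show what goes wrong beyond that point. Consider the periodic analogue of Runge's function,
$$R_\tau(x)=\frac{\sinh\tau}{\cosh\tau-\cos x}=\sum_{k\in\mathbb Z}e^{-\tau|k|}e^{ikx},\qquad \tau>0. \tag{1.1}$$
For smooth or rectangular domains and a non-negative current, Theorems 3.1 and 3.2 give the following in the loss used in [16].

- There is a point $x_0$ of the hidden boundary such that, for small $\tau$ and every $a\ne0$, the posterior mean diverges at $\theta_0=aR_\tau(\cdot-x_0)$. It diverges along a subsequence at every continuous $\theta_0$ without a holomorphic extension to a fixed disc around $x_0$.
- For large $\tau$, the posterior mean converges at $aR_\tau(\cdot-x_0)$.
- For analytic $\theta_0$, the rate is algebraic if and only if $\theta_0\in\bigcup_{q>0}\mathcal A_q$.

Posterior inconsistency has a long history [7], as does the divergence of least squares projection methods for linear ill-posed problems [18]. Credible sets from squared exponential priors can have poor coverage [9]. We know of no earlier result in which such a prior is inconsistent at an analytic truth in an identifiable PDE model.

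The closest phenomena are linear and come from approximation theory. Interpolation at equispaced points by trigonometric polynomials of a longer period has a Runge region [2]; see also [14]. Polynomial reconstruction from Fourier coefficients is exponentially ill-conditioned, and a Runge phenomenon for it is conjectured in [1, Section 5]. Our weights borrow the idea of comparing a density of zeros with a density of constraints from Rakhmanov [15]. The main difficulty here is that the posterior leaves every bounded set, so the forward map cannot be linearized.

The proof has three steps. First, posterior draws are essentially trigonometric polynomials of degree $n\asymp\sqrt{\log N}$. Second, a degree argument shows that such a polynomial can match $2n+1$ modes of the data exactly, whatever the truth, and the prior is too weak to prevent a comparably good fit. Third, a polynomial of moderate size oscillates too slowly near $x_0$ to fit that well, unless $\theta_0$ is holomorphic in a fixed disc.

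Section 2 describes the model and states the deterministic lemmas, which are proved in Appendices A and B. Section 3 states the theorems, which are proved in Appendix C.

We identify $\mathbb R^2$ with $\mathbb C$ and write $z=x+iy$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The supremum norms on $[0,1]$ and $\mathbb T$ are $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathbb T}$. The space of real trigonometric polynomials on $\mathbb T$ of degree at most $n$ is $\mathcal P_n$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $N$.

## 2. The inverse Robin problem

### 2.1. Scalar Laplace equation

For $\theta\in C[0,1]$ put $\beta=m_\beta+e^\theta$, with $m_\beta\geq0$ fixed. Let $u=u_\theta\in H^1(\mathcal O)$ solve
$$\Delta u=0\text{ in }\mathcal O,\qquad \partial_\nu u=h\text{ on }\Gamma,\qquad u=0\text{ on }\Gamma_0,\qquad \partial_\nu u+\beta u=0\text{ on }\Gamma_\beta .$$
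The forward map is $\mathcal G(\theta)=u|_\Gamma$. The following assumptions are in force throughout.

**Assumption 1 (Domain).** $\mathcal O$ is a bounded Jordan domain whose boundary is divided into four consecutive arcs $\Gamma_\beta,\Gamma_0^1,\Gamma,\Gamma_0^2$, with $\Gamma_0=\Gamma_0^1\cup\Gamma_0^2$. The hidden arc is $\Gamma_\beta=(0,1)\subset\mathbb R$, and $\mathcal O$ lies locally above it. Either $\partial\mathcal O$ is $C^\infty$, or $\mathcal O=(0,1)\times(0,H)$ and $\Gamma$ is its top side.

**Assumption 2 (Current).** $h\in L^2(\Gamma)$, $h\ge0$ and $h\not\equiv0$.

The experiments in [16] use a rectangle. By the *geometry* we mean $\mathcal O$ together with its four arcs. For $0<\epsilon<1/2$ let $\Gamma_{\beta,\epsilon}=(\epsilon,1-\epsilon)$. Let $\lambda$ be normalized arc length on $\Gamma$, and set
$$d(\theta_1,\theta_2)=\|\mathcal G(\theta_1)-\mathcal G(\theta_2)\|_{L^2(\lambda)}.$$
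There is a conformal map
$$\zeta=s+it:\ \mathcal O\to\mathcal R=(0,\pi)\times(0,L)$$
taking $\Gamma_\beta$ to the bottom side and $\Gamma$ to the top side. This defines $L>0$.

**Lemma 2.1.** *For all $\theta_1,\theta_2\in C[0,1]$ we have $d(\theta_1,\theta_2)\le C\|\theta_1-\theta_2\|_\infty$, with $C$ independent of $\theta_1,\theta_2$.*

### 2.2. Polynomials that fit the data

Polynomials fit the data of any continuous coefficient exponentially well.

**Lemma 2.2.** *For each $M>0$ there is $C$ such that the following hold for $n\ge2$.*

*(i) If $\theta_0\in C[0,1]$ and $\|\theta_0\|_\infty\le M$, then some $p\in\mathcal P_n$ satisfies $\|p\|_{\mathbb T}\le n^{Cn}$ and $d(p,\theta_0)\le Ce^{-2Ln}$.*

*(ii) If $p,\tilde p\in\mathcal P_n$ and $\|\tilde p\|_\infty\le M$, then $\min(1,\|p-\tilde p\|_{\mathbb T})\le n^{Cn}d(p,\tilde p)$.*

Given $\theta_0\in C[0,1]$ and $\rho>0$, define
$$\mathcal F_n(\rho)=\{p\in\mathcal P_n: d(p,\theta_0)\le e^{-\rho Ln}\}.$$
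This set is non-empty for $\rho<2$ and large $n$. The next lemma gives conditions under which all of its elements are large.

**Lemma 2.3 (Instability).** *Let $I\subset\Gamma_\beta$ be a non-empty open interval. There are $x_0\in\Gamma_\beta$, $\rho\in(0,2)$, $\tau_0,c_0>0$ and measurable functions $w_n:I\to[0,e^{-c_0n}]$, depending only on the geometry and $I$, such that the statement*
$$\int_I p\,w_n\,dx\le-\frac1n\qquad\text{for all }p\in\mathcal F_n(\rho) \tag{2.1}$$
*holds*

*(i) for all large $n$, if $\theta_0=\theta_*+aR_\tau(\cdot-x_0)$, where $\theta_*$ is entire and real on $\mathbb R$, $a\in\mathbb R\setminus\{0\}$ and $0<\tau<\tau_0$;*

*(ii) for infinitely many $n$, if the restriction of $\theta_0\in C[0,1]$ to $(x_0-\tau_0,x_0+\tau_0)\subset\Gamma_\beta$ has no holomorphic extension to the disc $|z-x_0|<\tau_0$.*

*For the rectangle and $I=\Gamma_{\beta,\epsilon}$ one can take $x_0=1/2$.*

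A much better fit restores stability.

**Lemma 2.4 (Conditional stability).** *There are $\rho_1,c_1>0$, depending only on the geometry and $\epsilon$, with the following property. If $\theta_0$ is the restriction of a function on $\mathbb T$ with Fourier coefficients $O(e^{-|k|})$, then for large $n$*
$$\|p-\theta_0\|_{L^2(\Gamma_{\beta,\epsilon})}\le Ce^{-c_1n}\qquad\text{for all }p\in\mathcal F_n(\rho_1).$$

## 3. The Bayesian approach

As in [16], the data $D_N=(Y_i,X_i)_{i=1}^N$ are
$$Y_i=\mathcal G(\theta_0)(X_i)+\varepsilon_i,\qquad X_i\sim\lambda,\quad\varepsilon_i\sim N(0,1),$$
with all $X_i$ and $\varepsilon_i$ independent. Their law is $P^N_{\theta_0}$. For a prior $\Pi$, the posterior is $d\Pi(\theta|D_N)\propto e^{\ell_N(\theta)}d\Pi(\theta)$, where
$$\ell_N(\theta)=-\frac12\sum_{i=1}^N\big(Y_i-\mathcal G(\theta)(X_i)\big)^2.$$
We denote the posterior mean by $\bar\theta_N$.

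### 3.1. Choice of prior

Let $(\phi_k)_{k\in\mathbb Z}$ be the real orthonormal trigonometric basis of $L^2(\mathbb T)$, and fix $r>0$. The prior $\Pi$ is the law of
$$\kappa_N\sum_{k\in\mathbb Z}g_k\,e^{-rk^2/2}\phi_k,\qquad g_k\overset{\rm iid}\sim N(0,1).$$
We allow any deterministic scaling such that
$$N\kappa_N^2=N^{\vartheta+o(1)}\quad\text{for some }\vartheta>0. \tag{3.1}$$
Both the choice $\kappa_N=1/\log N$ of [16] and the unscaled prior have $\vartheta=1$. The effective degree of the posterior will be
$$n_N=\sqrt{\vartheta r^{-1}\log N}.$$
For $q>0$, the space $\mathcal A_q$ consists of the functions $\sum f_k\phi_k$ with $\sum f_k^2e^{qk^2}<\infty$, restricted to $[0,1]$.

### 3.2. Divergence and convergence of the posterior mean

Write $\theta^-=\max(-\theta,0)$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 and (3.1) hold. Let $I\subset\Gamma_\beta$ be a non-empty open interval, and let $x_0,\tau_0,c_0$ be as in Lemma 2.3. Let $\Omega_N$ be the event that*
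$$\|\bar\theta_N^{\,-}\|_{L^1(I)}\ge e^{c_0n_N}\qquad\text{and}\qquad \Pi\big(\|\theta^-\|_{L^1(I)}\ge e^{c_0n_N}\,\big|\,D_N\big)\ge1-e^{-\sqrt N}.$$

*(i) If $\theta_0=\theta_*+aR_\tau(\cdot-x_0)$, with $\theta_*$ entire and real on $\mathbb R$, $a\in\mathbb R\setminus\{0\}$ and $0<\tau<\tau_0$, then $P^N_{\theta_0}(\Omega_N)\to1$.*

*(ii) If the restriction of $\theta_0\in C[0,1]$ to $(x_0-\tau_0,x_0+\tau_0)$ has no holomorphic extension to the disc $|z-x_0|<\tau_0$, then $P^N_{\theta_0}(\Omega_N)\to1$ along a subsequence.*

**Theorem 3.2.** *Suppose Assumptions 1 and 2 and (3.1) hold, and let $0<\epsilon<1/2$. All error bounds below are understood to hold with $P^N_{\theta_0}$-probability tending to one.*

*(i) There is $\tau_1$, depending only on the geometry and $\epsilon$, such that*
$$\|\bar\theta_N-\theta_0\|_{L^2(\Gamma_{\beta,\epsilon})}\le e^{-c_1n_N}$$
*whenever $\theta_0$ is the restriction of a function on $\mathbb T$ with Fourier coefficients $O(e^{-\tau_1|k|})$. Here $c_1$ is as in Lemma 2.4.*

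*(ii) If $\theta_0\in\mathcal A_q$ for some $q>0$, then $\|\bar\theta_N-\theta_0\|_\infty\le N^{-c}$ for some $c>0$.*

*(iii) Conversely, if $\theta_0\in C[0,1]$ and $\|\bar\theta_N-\theta_0\|_{L^2(\Gamma_{\beta,\epsilon})}\le N^{-c}$ for some $c>0$, then $\theta_0$ agrees on $\Gamma_{\beta,\epsilon}$ with an element of some $\mathcal A_q$.*

**Remark 1.** With $I=\Gamma_{\beta,\epsilon}$, Theorem 3.1 gives divergence in the loss of [16, Theorem 3.1(ii)]. Every truth covered by that theorem can serve as $\theta_*$, and $a$ can be arbitrarily small. The perturbed truth is analytic and periodic, and it lies in the support of the prior. The failure is caused by the prior, since a Matérn prior is consistent at the same truth under the assumptions of [16, Theorem 3.1(i)].

**Remark 2.** The divergence is towards $-\infty$. Hence the reconstruction $m_\beta+e^{\bar\theta_N}$ comes arbitrarily close to $m_\beta$ somewhere in $I$, and is inconsistent in $L^\infty(I)$ for the Robin coefficient itself.

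## 4. Conclusions

For the prior of [16], the algebraic rate extends from $\mathcal A_r$ to $\bigcup_q\mathcal A_q$ and to no other analytic truth. Beyond this class, consistency depends on the position of the complex singularities of $\theta_0$, and no scaling of the form (3.1) removes the dependence.

These results are asymptotic, and $n_N$ grows slowly. They do not conflict with the experiments of [16], where both the truth and the prior have five modes. We have not located the transition between $\tau_0$ and $\tau_1$. Nor have we treated the non-periodic kernel, a length scale that is random or varies with $N$, or the Stokes model.

## Appendix A. Forward regularity and polynomial fitting

Let $z(\zeta)$ be the inverse of the conformal map. For the rectangle, $z'$ is constant. For a smooth domain, $z$ is the composition of a conformal map of $\mathcal R$ onto the disc with a Riemann map whose derivative is bounded above and below, by Kellogg's theorem. Thus $|z'|$ is comparable to the distance to the nearest corner of $\mathcal R$. In both cases
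$$c\sin s\le|z'|\le C\quad\text{on the horizontal sides of }\mathcal R. \tag{A.1}$$
By reflection, $\zeta$ is holomorphic across $\Gamma_\beta$, and $s'(x)>0$ there. We regard functions on $\Gamma_\beta$ as functions of either $x$ or $s$. The inner product of $L^2((0,\pi),ds)$ is $\langle\cdot,\cdot\rangle$.

Define $\Lambda$ by $\Lambda\sin ks=k\tanh(kL)\sin ks$. Separation of variables shows that the trace of $u_\theta$ on $\Gamma_\beta$ solves
$$(\Lambda+b)u=g,\qquad b=\beta z'. \tag{A.2}$$
Here $g=\partial_tu_D|_{t=0}$, where $u_D$ is the solution with the Robin condition replaced by $u_D=0$. The sine coefficients of $g$ decay exponentially. By Hopf's lemma, $u_D\ge c\sin s$ on $t=L/2$. Comparison with a multiple of $\sinh t\sin s$ then gives $g\ge c\sin s$.

The maximum principle shows that $(\Lambda+b)^{-1}$ preserves positivity. It also shows that $\Lambda\varphi\le0$ outside the support of any non-negative $\varphi\in C_c^\infty(0,\pi)$. From the first fact and the energy identity we get, uniformly in $\theta$,
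$$0\le u\le\Lambda^{-1}g\le C,\qquad\langle\Lambda u,u\rangle+\int_0^1\beta u^2dx\le C. \tag{A.3}$$
If $\theta\le M$ on an open interval $J$, then a small multiple of a bump function supported in $J$ is a subsolution of (A.2). Hence, for compact $J'\subset J$,
$$u\ge c(M,J,J')>0\quad\text{on }J'. \tag{A.4}$$
Finally, write $v=u_{\theta_1}-u_{\theta_2}=\sum_{k\geq1} v_k\sin ks$ on $\Gamma_\beta$. Then
$$\mathcal G(\theta_1)-\mathcal G(\theta_2)=\sum_k\frac{v_k\sin ks}{\cosh kL},\qquad\sum_kkv_k^2\le C,\qquad|v_k|\le Cke^{kL}d(\theta_1,\theta_2). \tag{A.5}$$
The last bound uses $|\sin ks|\le k\sin s$ and (A.1).

**Proof of Lemma 2.1.** By (A.5), $d$ is bounded, so we may assume $\delta=\|\theta_1-\theta_2\|_\infty\le1$. We have $(\Lambda+b_2)v=(b_2-b_1)u_{\theta_1}$ and $|b_1-b_2|\le C\delta\sqrt{b_1b_2}$. By (A.3),
$$\langle(\Lambda+b_2)v,v\rangle\le C\delta\,\langle b_2v,v\rangle^{1/2}.$$
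Thus $\langle v,v\rangle\le C\delta^2$, and the claim follows from (A.5). ∎

We use two known results.

The first is the Turán–Nazarov inequality [13]. For $p\in\mathcal P_n$ and $B\subset\mathbb T$ of positive measure,
$$\|p\|_{\mathbb T}\le(C/|B|)^{2n}\sup_B|p|. \tag{A.6}$$

The second is due to Jones and Karlovitz [11]. Suppose that no element of an $m$-dimensional subspace of $C[0,\pi]$ has more than $m-1$ sign changes. Then, for any $0=s_0<\dots<s_l=\pi$ with $l\le m$, the subspace contains $\phi\ne0$ with $(-1)^i\phi\ge0$ on each $[s_{i-1},s_i]$. (The case $l<m$ follows from $l=m$ by letting points tend to $\pi$.)

The nodal domain argument in the next proof is classical; compare [4].

**Lemma A.1.** *Let $\|\theta_0\|_\infty\le M$, $n\geq2$ and $0\ne p\in\mathcal P_n$. Let $\mathcal S$ be the span of $\sin ks$, $1\le k\le2n+1$. There is $T\in\mathcal S$ with $\|T\|_{L^2}\le Cn$ such that $\phi=(\Lambda+b_0)^{-1}T$ satisfies $\|\phi\|_\infty=1$, $p\phi\ge0$ on $\Gamma_\beta$, and*
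$$\int_0^1(1+\beta)u_\theta|\phi|\,dx\ge n^{-C}\qquad\text{for every }\theta\in C[0,1].$$
*The constant $C$ depends on $\theta_0$ only through $M$, and not on $p$ or $\theta$.*

*Proof.* Let $T=\sum T_k\sin ks\in\mathcal S$, and let $\phi=(\Lambda+b_0)^{-1}T\in H_0^1(0,\pi)$ have sine coefficients $a_k$. The function
$$w=\sum_k\Big(a_k\frac{\cosh k(L-t)}{\cosh kL}+T_k\frac{\sinh kt}k\Big)\sin ks$$
is harmonic and belongs to $H^1(\mathcal R)\cap C(\overline{\mathcal R})$. It vanishes on the vertical sides. On the bottom it equals $\phi$ and satisfies $\partial_\nu w+b_0w=0$. Its normal derivative on the top is an element $T^\sharp$ of $\mathcal S$.

Let $D$ be a component of $\{w\ne0\}$ in $\overline{\mathcal R}$. Testing the equation with $w1_D$ shows that $D$ contains a point of the top side where $T^\sharp w>0$.

Suppose $\phi$ alternates in sign at $2n+2$ points. Join each of them to such a point of the top by a path in its component. Consecutive paths are disjoint, so their upper endpoints come in the same order. Hence $T^\sharp$ has $2n+1$ sign changes. This is impossible, because $T^\sharp/\sin s$ is a polynomial of degree at most $2n$ in $\cos s$.

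The Jones–Karlovitz theorem therefore applies to $(\Lambda+b_0)^{-1}\mathcal S$. Since $p$ has at most $2n$ zeros in $\Gamma_\beta$, we obtain $\phi$ with $\|\phi\|_\infty=1$ and $p\phi\ge0$. Projecting $(\Lambda+b_0)\phi=T$ onto $\mathcal S$ gives $\|T\|_{L^2}\le Cn$. The equation then gives $\|\partial_s\phi\|_{L^2}\le Cn$.

It follows that $|\phi|\ge1/2$ on an $s$-interval of length $3l$, where $l=cn^{-2}$. Let $J$ be its middle third, so that $g\geq cl$ and $z'\ge cl$ on $J$. Take $\varphi\in C_c^\infty(J)$ with $0\le\varphi\le1$, $\int\varphi\,ds\ge l/2$ and $|\varphi''|\le Cl^{-2}$. Then $\Lambda\varphi\le Cl^{-2}1_J$, and
$$cl^2\le\langle g,\varphi\rangle=\langle u_\theta,(\Lambda+b)\varphi\rangle\le Cl^{-3}\int_J(1+\beta)u_\theta\,z'\,ds.$$
This is the required lower bound. ∎

**Proof of Lemma 2.2.** For $T$ and $\phi$ as in Lemma A.1, equation (A.2) gives
$$\langle u_{\theta_0}-u_\theta,T\rangle=\int_0^1(\beta-\beta_0)u_\theta\,\phi\,dx. \tag{A.7}$$

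(i) Let $\Phi(p)$ be the orthogonal projection of $u_{\theta_0}-u_p$ onto $\mathcal S$. Then $\Phi:\mathcal P_n\to\mathcal S$ is a continuous map between spaces of dimension $2n+1$.

Let $\|p\|_{\mathbb T}=n^{C'n}$, and take $T,\phi$ from Lemma A.1. By (A.6), the set $B=\{|p|\le M+1\}$ has measure at most $Cn^{-C'/2}$. For $\theta=\pm p$, outside $B$ the difference $\beta-\beta_0$ has the sign of $\pm p$ and modulus at least $c(1+\beta)$. On $B$, the functions $\beta$, $u_\theta$ and $\phi$ are uniformly bounded. So (A.7) yields, for $C'$ large,
$$\pm\langle\Phi(\pm p),T\rangle\ge cn^{-C}-C|B|>0.$$
Thus on this sphere $\Phi(p)$ and $\Phi(-p)$ are non-zero and never point in the same direction. By Borsuk's theorem [6, §4], $\Phi$ has odd degree, and so has a zero $p$ in the ball. For this $p$ the first $2n+1$ terms of the series in (A.5) vanish, whence $d(p,\theta_0)\le Ce^{-2Ln}$.

(ii) Assume $p\neq\tilde p$. Apply Lemma A.1 to the polynomial $p-\tilde p$, with $\theta_0=\tilde p$ and $\theta=p$. Put
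$$\delta=n^{-C'n}\min(1,\|p-\tilde p\|_{\mathbb T}),\qquad B=\{|p-\tilde p|\le\delta\}.$$
Again $|B|\le Cn^{-C'/2}$. The integrand in (A.7) is non-negative, and $|\beta-\beta_0|\ge c\delta(1+\beta)$ outside $B$. For large $C'$, the right side of (A.7) is therefore at least $c\delta n^{-C}$. By (A.5), the left side is at most $Cn^3e^{2Ln}d(p,\tilde p)$. ∎

## Appendix B. Conditional stability and instability

### B.1. Weights

We consider functions $Q(x+iy)$ equal to $|y|$ plus the Poisson integral, at height $|y|$, of a smooth non-negative function on $\mathbb T$. On the real axis, $\partial_yQ$ denotes the derivative from above.

Let $I'\subset\Gamma_\beta$ be a finite, possibly empty, union of non-degenerate compact intervals. We call $Q$ a *$\rho$-weight at $x_0\in\Gamma_\beta$ with exceptional set $I'$* if the following hold on $\mathbb T$:

- $Q=0$ near $x_0$, and $Q>0$ on $I'$;
- $\partial_yQ\le0$ outside a compact set $K\subset\Gamma_\beta$;
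- $\partial_yQ<\rho s'$ on $\Gamma_\beta\setminus\operatorname{int}I'$.

**Lemma B.1.** *(i) For every non-empty open interval $I\subset\Gamma_\beta$ there is a $\rho$-weight at some $x_0$, with $\rho<2$ and $\emptyset\ne I'\subset I$. For the rectangle and $I=\Gamma_{\beta,\epsilon}$ one can take $x_0=1/2$.*

*(ii) At every $x_0\in\Gamma_\beta$ there is a $\rho$-weight with $I'=\emptyset$, for some finite $\rho$.*

*Proof.* For a probability density $\sigma$ on $\Gamma_\beta$, put
$$U^\sigma(z)=\int_0^1\log\Big|2\sin\frac{z-\xi}2\Big|^2\sigma(\xi)\,d\xi .$$
If $\sigma\in C_c^\infty(\Gamma_\beta)$, then $U^\sigma$ is $|y|$ plus the Poisson integral of a smooth function, and $\partial_yU^\sigma=2\pi\sigma$.

It suffices to find such a $\sigma$ with two properties:

- $2\pi\sigma<\rho s'$ on $\Gamma_\beta\setminus\operatorname{int}I'$;
- the minimum of $U^\sigma$ on $\mathbb T$ is attained at $x_0$ and at no point of $I'$.

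Indeed, let $\varphi\ge0$ be $U^\sigma-U^\sigma(x_0)$ times a standard cutoff of width $\delta$ that equals one near $x_0$. Let $Q$ have boundary values $U^\sigma-U^\sigma(x_0)-\varphi$. Then $\partial_yQ=2\pi\sigma+|D|\varphi$, where $|D|$ is the Fourier multiplier $|k|$. Outside the support of $\varphi$ we have $|D|\varphi\le0$. Also $\||D|\varphi\|_{\mathbb T}\le C\|\varphi''\|_{L^2}=O(\delta^{1/2})$. So $Q$ is a $\rho$-weight for small $\delta$.

For (ii), take $\sigma$ symmetric and decreasing about $x_0$. The kernel increases with distance on $\mathbb T$, so $U^\sigma$ is minimal at $x_0$ by rearrangement. Then take $\rho$ large.

For (i), let $\sigma_0=s'/\pi$, which lies in $L^{3/2}(0,1)$ by (A.1). The potential $V=U^{\sigma_0}$ is continuous, and it is real-analytic on $\Gamma_\beta$ because $\sigma_0$ is. We claim that it is not constant there.

For the rectangle, $\sigma_0=1$ and $V''=\cot\frac x2+\cot\frac{1-x}2>0$. For a smooth domain, constancy would make $\sigma_0$ the equilibrium density of the arc $\{e^{ix}:0\le x\le1\}$; see [17, Chapter I]. That density is the pull-back of the arcsine law under $x\mapsto\sin(\frac x2-\frac14)/\sin\frac14$. Hence
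$$\sin\Big(\frac{z(\zeta)}2-\frac14\Big)=-\sin\frac14\,\cos\zeta$$
on the bottom side, and therefore in all of $\mathcal R$. Differentiate and let $\zeta\to iL$. The left side tends to zero because $z'\to0$, and the right side does not. This proves the claim.

We can therefore choose a compact interval $I'\subset I$ on which $V>\min_{\mathbb T}V$. Fix a smooth probability density $\sigma_1$ supported in its interior. Take $\psi\in C_c^\infty(\Gamma_\beta)$ with $0\le\psi\le1-\delta$ and $\psi=1-\delta$ on $[\delta,1-\delta]$. Put $\sigma=\psi\sigma_0+\delta'\sigma_1$, where $\delta'$ makes the total mass one.

As $\delta\to0$, we have $\sigma\to\sigma_0$ in $L^{3/2}$, so $U^\sigma\to V$ uniformly on $\mathbb T$. For small $\delta$ the minimum of $U^\sigma$ is thus not attained on $I'$. By the minimum principle it is attained at some $x_0\in\operatorname{supp}\sigma$. We take $\rho=2-\delta$.

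For the rectangle and $I=\Gamma_{\beta,\epsilon}$, make all choices symmetric about $1/2$, with $I'$ a pair of intervals avoiding $1/2$. The point $1/2$ is the only minimizer of $V$, and $U^\sigma\to V$ in $C^2$ near it. Strict convexity and symmetry give $x_0=1/2$. ∎

We now fix a $\rho$-weight $Q$ and some constants attached to it. Enlarge $K$ to an interval containing $I'\cup\{x_0\}$. Let $K'\subset\Gamma_\beta$ be a compact interval with $K$ in its interior. Choose $0<\alpha<\rho/5$ with $\partial_yQ\le(\rho-5\alpha)s'$ on $\Gamma_\beta\setminus\operatorname{int}I'$. Put
$$c_*=\tfrac12\min_{K'}s',\quad A=8+\|\partial_x^2Q\|_{\mathbb T},\quad\xi_1=(\rho-\tfrac52\alpha)s'(x_0),\quad\xi_2=(\rho-3\alpha)s'(x_0).$$

For $x_1\in K$, consider the box $B(x_1)=\{|x-x_1|\le\ell,\ 0\le y\le\ell\}$. We take $\ell\le\alpha c_*/A$ so small that these boxes lie in $\mathcal O\cup\Gamma_\beta$, that $K'$ contains the real $2\ell$-neighbourhood of $K$, and that $Q=0$ on $[x_0-2\ell,x_0+2\ell]$. Since $t=0$ and $\partial_yt=s'$ on $\Gamma_\beta$, we may also assume that
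$$t\ge c_*y,\quad\text{and hence}\quad Ay^2\le\alpha t,\qquad\text{on }B(x_1),\ x_1\in K, \tag{B.1}$$
$$Q(z)\le Q(x)+(\rho-4\alpha)t\qquad\text{on }B(x_1),\ x_1\in K\setminus I', \tag{B.2}$$
$$(\rho-\tfrac72\alpha)t\le\xi_2y\le\xi_1y\le(\rho-2\alpha)t\qquad\text{on }B(x_0). \tag{B.3}$$
Fix $\eta\in C_c^\infty(-\ell,\ell)$ with $0\le\eta\le1$ and $\eta=1$ on $[-\ell/2,\ell/2]$.

In the rest of this appendix $n$ is large. The letter $\gamma$ denotes positive constants that depend **only on the geometry and the weight**. The constants $c,C$ and the threshold for $n$ may also depend on $h$, $m_\beta$ and $\theta_0$.

### B.2. Consequences of a small misfit

Let $F$ be holomorphic inside $B(x_1)$, with boundary values on the real axis taken locally in $L^1$. Suppose that
$$|F|\le y^{-1}e^{-n(x-x_1)^2-n\alpha t/4}.$$
Then, for $\xi\ge0$,
$$\Big|\int\eta(x-x_1)F(x)e^{i\xi x}dx\Big|\le\frac{Ce^{-\gamma n}}{1+\xi}, \tag{B.4}$$
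and the same holds with $\eta^2$ in place of $\eta$.

To see this, put $\tilde\eta=\big(\eta(x-x_1)+iy\eta'(x-x_1)\big)\eta(y)$. By Stokes' formula the integral equals $2i\iint_{B(x_1)}\bar\partial\tilde\eta\,Fe^{i\xi z}\,dx\,dy$. The factor $\bar\partial\tilde\eta$ is $O(y)$, and it vanishes unless $|x-x_1|\ge\ell/2$ or $y\ge\ell/2$. So the integrand is $O(e^{-\gamma n-\xi y})$, which gives (B.4).

Now suppose $d(\theta_1,\theta_2)\le2e^{-\rho Ln}$. With $v$ as in (A.5), define
$$\mu=e^{\theta_1}u_{\theta_1}-e^{\theta_2}u_{\theta_2},\qquad f(z)=\sum_kv_k\frac{\sin k(\zeta(z)-iL)}{\cosh kL}.$$
Since $\Lambda v\in L^2$, both $f$ and $f'$ have boundary values in $L^2_{\rm loc}(\Gamma_\beta)$. There,
$$\operatorname{Re}f=v,\qquad\operatorname{Im}f'=\partial_\nu v=-\mu-m_\beta v. \tag{B.5}$$

For $k\le\rho n$ and $0\leq t\leq L$, the last bound in (A.5) gives $|v_k|e^{-kt}\le Cke^{-\rho nt}$. For $k>\rho n$ we use $\sum kv_k^2\le C$ and the Cauchy–Schwarz inequality. On the boxes we obtain
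$$|f|+|f'|\le Cn^3y^{-1}e^{-\rho nt}. \tag{B.6}$$
No bound on $\theta_1$ or $\theta_2$ has been used.

**Lemma B.2.** *Suppose $d(\theta_1,\theta_2)\le2e^{-\rho Ln}$.*

*(i) Let $x_1\in K$. If $T$ is entire, real on $\mathbb R$, and $|T|\le e^{n[(\rho-\alpha)t-(x-x_1)^2]}$ on $B(x_1)$, then*
$$\Big|\int\eta(x-x_1)^2\,T\mu\,dx\Big|\le Ce^{-\gamma n}.$$

*(ii) If $\theta_2=\theta_0$, then $\|v\|_{L^2(K')}\le C/n$, uniformly in $\theta_1$.*

*Proof.* (i) By (B.6), estimate (B.4) applies to $F=T(f'+im_\beta f)/(Cn^3)$. Take $\xi=0$ and imaginary parts, and use (B.5).

(ii) Extend the traces oddly and the coefficients $b_i$ evenly to $s\in\mathbb T$. The functions $\psi_i=b_iu_{\theta_i}\sin s$ are non-negative, $\psi_2$ is bounded, and
$$\psi:=\psi_2-\psi_1=(\Lambda v)\sin s.$$
Let $m=\lfloor\rho n/2\rfloor$ and $\tilde v=v\sin s$. By (A.5), the Fourier coefficients of $\psi$ and $\tilde v$ with $|k|\le m$ are $O(e^{-\gamma n})$.

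We use the positivity of the Fejér kernel $F_m$, as in the large sieve. For every integer $k_0$,
$$|F_m*(e^{-ik_0s}\psi)|\le F_m*(\psi_1+\psi_2)=F_m*(2\psi_2-\psi)\le C.$$
By Parseval's identity, $\sum_{|k-k_0|\le m/2}|\hat\psi(k)|^2\le C$.

Since $k\tanh kL=|k|+O(1)$ and $v$ is bounded in $L^2$, the sequence $|k|\hat{\tilde v}(k)-\hat\psi(k)$ is bounded in $\ell^2$. Summing over blocks of length $m$ gives
$$\sum_{|k|>m}|\hat{\tilde v}(k)|^2\le C\sum_{j\ge1}(jm)^{-2}\le Cn^{-2}.$$
Since $\sin s$ is bounded below on $K'$, this proves (ii). ∎

### B.3. A dichotomy

**Lemma B.3.** *There is $C_1$ such that, for large $n$, every $p\in\mathcal F_n(\rho)$ satisfies*
$$|p|\le C_1e^{nQ}\ \text{ on }\mathbb C\qquad\text{or}\qquad\int_{I'}p\,e^{-nQ}dx\le-\frac1n.$$

*Proof.* Assume $p\neq0$, and let $W=\sup_{\mathbb C}|p|e^{-nQ}$. The function $\log|p|-nQ$ is subharmonic on $(\mathbb C/2\pi\mathbb Z)\setminus K$ and bounded above at the two ends of the cylinder. So $W$ is attained at some $x_1\in K$.

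Since $Q$ is Lipschitz, Cauchy's inequality on discs of radius $1/n$ gives $|\partial_x(pe^{-nQ})|\le CnW$ on $\mathbb R$. Therefore
$$|p|e^{-nQ}\ge W/2\quad\text{for }|x-x_1|\le c/n. \tag{B.7}$$

Let $E$ be the set of $x\in K'$ where $u_p<\frac12\min_{K'}u_{\theta_0}$. This threshold is positive by (A.4). Lemma B.2(ii) and (A.3) give
$$|E|\le Cn^{-2},\qquad\int_{K'\setminus E}e^p\,dx\le C. \tag{B.8}$$

*Case $x_1\in I'$.* By (B.7), $\int_{I'}|p|e^{-nQ}dx\ge cW/n$. By (B.8) and the positivity of $Q$ on $I'$,
$$\int_{I'}p^+e^{-nQ}dx\le CWn^{-2}+Ce^{-\gamma n}.$$
Since $p=2p^+-|p|$, the second alternative holds once $W$ exceeds a constant.

*Case $x_1\notin I'$.* With $\operatorname{sinc}w=(\sin w)/w$, define
$$\omega(z)=e^{-n[Q(x_1)+\partial_xQ(x_1)(z-x_1)+A(z-x_1)^2]}\operatorname{sinc}^2\big(\alpha c_*n(z-x_1)\big).$$
On $\mathbb R$, the exponential factor is at most $e^{-nQ}\le1$. So $0\le\omega\le e^{-nQ}$ and $\int\omega\,dx\le C/n$. Moreover $\omega\ge ce^{-nQ}$ for $|x-x_1|\le c/n$.

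Using (B.1), (B.2) and $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}$, we find
$$|p\omega|\le We^{n[(\rho-\alpha)t-(x-x_1)^2]}\quad\text{on }B(x_1).$$
So Lemma B.2(i) applies to $T=p\omega/W$, with $\mu=e^pu_p-e^{\theta_0}u_{\theta_0}$.

On $K'$ we have the pointwise inequality
$$p\mu\ge c|p|-C-C|p|1_E.$$
Indeed, $\mu\le-c$ where $p$ is below a large negative constant, by (A.3) and (A.4). Where $p$ is above a large constant, $\mu\ge c$ outside $E$ and $\mu\ge-C$ on $E$. In between, $p\mu$ is bounded.

Multiply this inequality by $\eta(x-x_1)^2\omega$ and integrate. By Lemma B.2(i), (B.7) and (B.8),
$$CWe^{-\gamma n}\ge\frac{cW}n-\frac Cn-\frac{CW}{n^2}.$$
Hence $W\le C$, which is the first alternative. ∎

### B.4. Local stability

Put $\chi(x)=\eta(x-x_0)e^{-n(x-x_0)^2}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$.

**Lemma B.4.** *Suppose $d(\theta_1,\theta_2)\le2e^{-\rho Ln}$ and $|\theta_1|,|\theta_2|\le M$ on $[x_0-2\ell,x_0+2\ell]$. Let $P$ be entire and real on $\mathbb R$, with $|P|\le Me^{(\rho-2\alpha)nt}$ on $B(x_0)$. Then, with $C$ and the threshold for $n$ depending on $M$,*
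$$\|\chi(\theta_1-\theta_2)\|\le C\|\chi(\theta_1-\theta_2-P)\|+Ce^{-\gamma n}.$$

*Proof.* Let $G=\chi f$ on $\mathbb R$, and let $\xi_0=\alpha c_*n$. By (B.1) and (B.6), estimate (B.4) applies to $e^{-n(z-x_0)^2-i\xi_0z}f/(Cn^3)$. It gives
$$\|\hat G\|_{L^2(-\infty,\xi_0)}\le Ce^{-\gamma n}.$$
The Fourier transform of $\operatorname{Im}G$ is $\big(\hat G(\xi)-\overline{\hat G(-\xi)}\big)/2i$. Restricting to $\xi>\xi_0$, we get
$$\|(\operatorname{Im}G)'\|\ge\tfrac12\xi_0\|G\|-Ce^{-\gamma n}.$$

On the other hand, $|\chi'|\le2\ell n\chi+Ce^{-\gamma n}$ and $\|f\|_{L^2(K')}\le C$. So (B.5) gives
$$\|(\operatorname{Im}G)'\|\le\|\chi\mu\|+(m_\beta+2\ell n)\|G\|+Ce^{-\gamma n}.$$
As $2\ell n\le\xi_0/4$, it follows that
$$\|\chi v\|\le\|G\|\le Cn^{-1}\|\chi\mu\|+Ce^{-\gamma n}.$$

Let $\Delta=\theta_1-\theta_2$. By (A.3) and (A.4), on the support of $\chi$ we can write $\mu=j\Delta+e^{\theta_2}v$ with $c\le j\le C$. Hence
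$$\|\chi v\|\le Cn^{-1}\|\chi\Delta\|+Ce^{-\gamma n},\qquad\|\chi\mu\|\le C\|\chi\Delta\|+Ce^{-\gamma n}.$$
Lemma B.2(i), applied to $Pe^{-2n(z-x_0)^2}/M$, gives $|\int\chi^2P\mu\,dx|\le Ce^{-\gamma n}$. Therefore
$$\begin{aligned}c\|\chi\Delta\|^2&\le\int\chi^2\Delta\,\mu\,dx+C\|\chi\Delta\|\,\|\chi v\|\\&\le\|\chi(\Delta-P)\|\,\|\chi\mu\|+C\|\chi\Delta\|\,\|\chi v\|+Ce^{-\gamma n}.\end{aligned}$$
Insert the bounds on $\|\chi v\|$ and $\|\chi\mu\|$, and apply Young's inequality. ∎

We record one consequence. Let $\theta_0=\theta_*+\tilde\theta$, where $\theta_*$ is entire and real on $\mathbb R$, and $\tilde\theta$ has Fourier coefficients $O(e^{-\tau|k|})$. Let $p\in\mathcal F_n(\rho)$ satisfy $|p|\le C_1e^{nQ}$.

The Fourier partial sum $S$ of $\tilde\theta$ over $|k|\le\xi_1n$ obeys $|S|\le Ce^{\xi_1ny}$ for $y\geq0$. By (B.2) and (B.3), Lemma B.4 applies to $p$ and $\theta_0$ with $P=p-\theta_*-S$. It yields
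$$\|\chi(p-\theta_0)\|\le Ce^{-\tau\xi_1n}+Ce^{-\gamma n}. \tag{B.9}$$

**Proof of Lemma 2.3.** Take the weight of Lemma B.1(i), and set $w_n=1_{I'}e^{-nQ}$ and $c_0=\min_{I'}Q$. If (2.1) fails for a large $n$, then Lemma B.3 provides $p_n\in\mathcal F_n(\rho)$ with $|p_n|\le C_1e^{nQ}$.

(i) Suppose such a $p_n$ exists, and let $k=\lceil\xi_2n\rceil$. By (B.1)–(B.3), estimate (B.4) applies to a fixed multiple of $(p_n-\theta_*)e^{-n(z-x_0)^2+ik(z-x_0)}$. Thus
$$\Big|\int\chi\,(p_n-\theta_*)\,e^{ik(x-x_0)}dx\Big|\le Ce^{-\gamma n}.$$
Removing the cutoff and using (1.1), we also have
$$\int\chi\,R_\tau(x-x_0)\,e^{ik(x-x_0)}dx=\sqrt{\frac\pi n}\sum_{j\in\mathbb Z}e^{-\tau|j|}e^{-(k+j)^2/4n}+O(e^{-\gamma n}).$$
The sum is at least $e^{-\tau k}$. Comparing these two estimates with (B.9), and using $a\ne0$, gives
$$n^{-1/2}e^{-\tau\xi_2n}\le Ce^{-\tau\xi_1n}+Ce^{-\gamma n}.$$
Since $\xi_2<\xi_1$, this is false for all large $n$ whenever $\tau<\gamma/\xi_2$.

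(ii) Suppose $p_n$ exists for all large $n$, and let $\Delta_n=p_{n+1}-p_n$. By (B.2), Lemma B.4 applies to $p_{n+1}$ and $p_n$ with $P=\Delta_n$. So $\|\chi\Delta_n\|\le Ce^{-\gamma n}$.

Fix this $\gamma$, and let $J=\{x:|x-x_0|\le\min(\ell/2,\sqrt{\gamma/2})\}$. Then $\|\Delta_n\|_{L^2(J)}\le Ce^{-\gamma n/2}$. On $J$ we have $|\Delta_n|\le C$ and $|\Delta_n'|\le Cn$, so
$$\sup_J|\Delta_n|\le Cn^{1/3}\|\Delta_n\|_{L^2(J)}^{2/3}\le Ce^{-\gamma n/4}.$$
The Bernstein–Walsh inequality [17] gives $|\Delta_n(z)|\le e^{(n+1)g_J(z)}\sup_J|\Delta_n|$, where $g_J$ is continuous, depends only on $J$, and vanishes on $J$. Hence $p_n$ converges uniformly on a disc $|z-x_0|<\tau_0$, whose radius is independent of $\theta_0$ and whose real diameter lies in $J$. Call the holomorphic limit $\theta_\infty$.

By Lemma B.2(ii), $u_{p_n}\to u_{\theta_0}$ in $L^2(J)$. By (A.5), $\Lambda(u_{p_n}-u_{\theta_0})\to0$ in distributions. Passing to the limit in (A.2) gives $e^{\theta_\infty}u_{\theta_0}=e^{\theta_0}u_{\theta_0}$ on the real diameter. Since $u_{\theta_0}>0$, the function $\theta_\infty$ extends $\theta_0$. This proves the contrapositive of (ii).

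Finally, take for $\tau_0$ the smaller of this radius and the bound found in (i). ∎

**Proof of Lemma 2.4.** For $x_0\in[\epsilon,1-\epsilon]$, take the weight of Lemma B.1(ii), with parameter $\rho(x_0)$. Since $I'=\emptyset$, every $p\in\mathcal F_n(\rho(x_0))$ satisfies the first alternative of Lemma B.3.

Then (B.9), with $\tau=1$, gives $\|p-\theta_0\|_{L^2(J)}\le Ce^{-\gamma n}$ on a neighbourhood $J$ of $x_0$ that is independent of $\theta_0$ and $n$. Cover $[\epsilon,1-\epsilon]$ by finitely many such neighbourhoods. Let $\rho_1$ be the largest of their parameters and $c_1$ the smallest of their exponents. ∎

## Appendix C. Behaviour of the posterior

We regard the prior and the posterior as measures on $C(\mathbb T)$. For $0<\sigma<1$, put
$$n^-=\lfloor(1-\sigma)n_N\rfloor,\qquad n^+=\lceil(1+\sigma)n_N\rceil,\qquad\sigma'=\tfrac18\sigma\min(1,\vartheta).$$
As $N$ grows, $n^+$ runs through all large integers. Also $(n^+)^{Cn^+}=N^{o(1)}$ for every fixed $C$.

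**Lemma C.1.** *Let $\theta_0\in C[0,1]$ and $N^{-\sigma'}\le\delta_N\le1$. Suppose there are $\tilde p_N\in\mathcal P_{n^-}$ with $\|\tilde p_N\|_{\mathbb T}\le N^{o(1)}$ and $d(\tilde p_N,\theta_0)\le\delta_N$. Let $\Theta_N$ be the set of $\theta$ whose Fourier partial sum $p\in\mathcal P_{n^+}$ satisfies*
$$\|\theta-p\|_{\mathbb T}\le N^{-\sigma'},\qquad d(p,\theta_0)\le C_2\delta_N.$$
*If $C_2$ is large enough, then with $P^N_{\theta_0}$-probability tending to one,*
$$\int_{\Theta_N^c}(1+\|\theta\|_{\mathbb T})\,d\Pi(\theta|D_N)\le e^{-\sqrt N}.$$

*Proof.* By (A.5), the sine coefficients of $\mathcal G(\theta)-\mathcal G(\theta_0)$ are $O(e^{-kL})$, uniformly in $\theta$. Expanding the likelihood in this series shows that
$$\sup_\theta\Big|\frac{\ell_N(\theta)-\ell_N(\theta_0)}N+\frac12d(\theta,\theta_0)^2\Big|$$
is bounded by a summable combination of the moduli of the centred empirical means of $\varepsilon_i\sin ks(X_i)$ and $\sin ks(X_i)\sin js(X_i)$. This bound has expectation $O(N^{-1/2})$. We work on the event, of probability tending to one, where it is at most $N^{-1/4}\le\delta_N^2$.

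The squared Cameron–Martin norm of $\tilde p_N$ is at most
$$C\kappa_N^{-2}e^{r(n^-)^2}\|\tilde p_N\|^2_{\mathbb T}\le N^{1-\sigma\vartheta+o(1)}\le N\delta_N^2.$$
For large $C$, we also have
$$\Pi(\|\theta\|_{\mathbb T}\le\delta_N)\ge\prod_k\Pr\big(|g_k|\le N^{-C}e^{|k|}\big)\ge e^{-C'\log^2N}.$$
Shifting a centred ball by an element of Cameron–Martin norm $R$ reduces its measure by at most the factor $e^{-R^2/2}$ [8, Corollary 2.6.18]. With Lemma 2.1, this gives $\Pi(d(\theta,\theta_0)\le C\delta_N)\ge e^{-N\delta_N^2}$. Bayes' formula then yields
$$\frac{d\Pi(\cdot|D_N)}{d\Pi}(\theta)\le\exp\Big(CN\delta_N^2-\frac N2d(\theta,\theta_0)^2\Big). \tag{C.1}$$

Next,
$$\kappa_N\sum_{|k|>n^+}|k|e^{-rk^2/2}\le N^{-1/2-\sigma\vartheta+o(1)}.$$
So $\|\theta-p\|_{\mathbb T}>N^{-\sigma'}$ forces $|g_k|>|k|N^{(1+\sigma\vartheta)/2}$ for some $k\ne0$. This has prior probability at most $\exp(-N^{1+\sigma\vartheta}/4)$, whereas the density (C.1) is at most $e^{CN}$.

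On the rest of $\Theta_N^c$, Lemma 2.1 gives $d(\theta,\theta_0)\ge C_2\delta_N/2$. For large $C_2$, the density there is at most $e^{-N\delta_N^2}\le e^{-N^{3/4}}$.

Since $\int\|\theta\|^2_{\mathbb T}\,d\Pi\le N^C$, the Cauchy–Schwarz inequality on each of these two sets completes the proof. ∎

**Proof of Theorem 3.1.** Let $\rho<2$ be as in Lemma 2.3, and choose $\sigma$ with $2(1-\sigma)>\rho(1+\sigma)$. By Lemma 2.2(i), Lemma C.1 applies with $\delta_N=Ce^{-2Ln^-}$. For large $N$, the partial sum of every $\theta\in\Theta_N$ then belongs to $\mathcal F_n(\rho)$, where $n=n^+$.

Whenever (2.1) holds for this $n$, we have
$$\int_I\theta\,w_n\,dx\le-\frac1n+N^{-\sigma'}\le-\frac1{2n}\qquad\text{for all }\theta\in\Theta_N.$$
On the event of Lemma C.1, integrating against the posterior gives $\int_I\bar\theta_Nw_n\,dx\le-1/(3n)$.

Since $0\le w_n\le e^{-c_0n}$, the negative parts of $\bar\theta_N$ and of every $\theta\in\Theta_N$ have $L^1(I)$-norm at least $e^{c_0n}/(3n)\ge e^{c_0n_N}$. The two cases of Lemma 2.3 now give the two cases of the theorem. ∎

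**Proof of Theorem 3.2.** We take $\sigma=1/2$, so that $n^+/n^-\to3$.

(i) Let $\tau_1>\max(1,3L\rho_1)$, and let $\tilde p_N$ be the Fourier partial sum of $\theta_0$ of degree $n^-$. By Lemma 2.1, Lemma C.1 applies with $\delta_N=Ce^{-\tau_1n^-}$. The partial sum of each $\theta\in\Theta_N$ then lies in $\mathcal F_{n^+}(\rho_1)$. By Lemma 2.4,
$$\|\bar\theta_N-\theta_0\|_{L^2(\Gamma_{\beta,\epsilon})}\le Ce^{-c_1n^+}+N^{-\sigma'}+Ce^{-\sqrt N}\le e^{-c_1n_N}.$$

(ii) The same partial sum now satisfies $\|\tilde p_N-\theta_0\|_\infty\le N^{-c}$. So Lemma C.1 applies with $\delta_N=N^{-c'}$ for a small $c'>0$. For $\theta\in\Theta_N$ with partial sum $p$, Lemma 2.2(ii) gives $\|p-\tilde p_N\|_{\mathbb T}\le N^{-c'+o(1)}$. Integrating against the posterior proves the claim.

(iii) By Lemma 2.2(i) and Lemma C.1, $\bar\theta_N$ is uniformly within $2N^{-\sigma'}$ of an element of $\mathcal P_{n^+}$, with probability tending to one. Since $\log N\asymp(n^+)^2$, the hypothesis provides, for every large $n$, some $p_n\in\mathcal P_n$ with
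$$\|p_n-\theta_0\|_{L^2(\Gamma_{\beta,\epsilon})}\le e^{-cn^2}.$$
Then $|p_{n+1}-p_n|\le Ce^{-cn^2}$ on at least half of $\Gamma_{\beta,\epsilon}$, and (A.6) gives $\|p_{n+1}-p_n\|_{\mathbb T}\le C^ne^{-cn^2}$. So $p_n$ converges uniformly on $\mathbb T$ to a function with Fourier coefficients $O(e^{-ck^2/2})$. This function belongs to $\mathcal A_q$ for $q<c$ and equals $\theta_0$ on $\Gamma_{\beta,\epsilon}$. ∎

## References

[1] B. Adcock, A. C. Hansen and A. Shadrin, *A stability barrier for reconstructions from Fourier samples*, SIAM J. Numer. Anal. 52 (2014); arXiv:1210.7831.

[2] B. Adcock, D. Huybrechs and J. Martín-Vaquero, *On the numerical stability of Fourier extensions*, Found. Comput. Math. 14 (2014); arXiv:1206.4111.

[3] G. Alessandrini, L. Del Piero and L. Rondi, *Stable determination of corrosion by a single electrostatic boundary measurement*, Inverse Problems 19 (2003).

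[4] G. Alessandrini and R. Magnanini, *Elliptic equations in divergence form, geometric critical points of solutions, and Stekloff eigenfunctions*, SIAM J. Math. Anal. 25 (1994).

[5] E. Burman, M. Knöller and L. Oksanen, *A computational method for the inverse Robin problem with convergence rate*, arXiv:2509.17571.

[6] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[7] P. Diaconis and D. Freedman, *On the consistency of Bayes estimates*, Ann. Statist. 14 (1986).

[8] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, 2016.

[9] A. Hadji and B. Szabó, *Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel?*, SIAM/ASA J. Uncertain. Quantif. 9 (2021); arXiv:1904.01383.

[10] G. Hu and M. Yamamoto, *Hölder stability estimate of Robin coefficient in corrosion detection with a single boundary measurement*, Inverse Problems 31 (2015).

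[11] R. C. Jones and L. A. Karlovitz, *Equioscillation under nonuniqueness in the approximation of continuous functions*, J. Approx. Theory 3 (1970).

[12] B. T. Knapik, A. W. van der Vaart and J. H. van Zanten, *Bayesian recovery of the initial condition for the heat equation*, Comm. Statist. Theory Methods 42 (2013).

[13] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J. 5 (1994).

[14] R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, *Impossibility of fast stable approximation of analytic functions from equispaced samples*, SIAM Rev. 53 (2011).

[15] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math. 187 (1996).

[16] A. K. Rasmussen, F. Seizilles, M. Girolami and I. Kazlauskaite, *The Bayesian approach to inverse Robin problems*, arXiv:2311.17542.

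[17] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[18] T. I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl. 30 (1980).

[19] A. W. van der Vaart and J. H. van Zanten, *Information rates of nonparametric Gaussian process methods*, J. Mach. Learn. Res. 12 (2011).
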